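# A short convergence proof for the infeasible projection algorithm for nonmonotone variational inequalities with a solvable dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye (Numer. Algor. **89**, 1723–1742, 2022) introduced an infeasible projection algorithm (IPA) for variational inequalities over a closed convex subset of $\mathbb{R}^n$. He proved that its iterates converge to a solution whenever the mapping is continuous on $\mathbb{R}^n$ and the dual variational inequality has a solution. We give a short proof of this theorem, for the same algorithm and under the same assumptions. The limit of the iterates lies in every half-space that IPA generates, and we pass to the limit directly in the inequalities defining these half-spaces. One lemma on rejected step-sizes handles both vanishing step-sizes and the finiteness of the line search. The proof needs no estimate of the distance from an iterate to its half-space and no comparison of residuals at different step-sizes. For Lipschitz continuous mappings we also recover Ye's fixed step-size result and, under a local error bound, the Q-linear decrease of the distance to the dual solution set.

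**Keywords** Variational inequalities · Projection algorithm · Nonmonotone · Dual variational inequality · Cutting planes

**Mathematics Subject Classification (2010)** 47J20 · 49J40 · 90C33

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of $\mathbb{R}^n$ and $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous. The variational inequality problem asks for a point $x\in C$ with

$$\langle F(x),u-x\rangle\ge 0\quad\text{for all }u\in C. \tag{1}$$

Its solution set is written $S$. The solution set of the **dual** (or Minty) problem is

$$S_D:=\{x\in C:\langle F(u),u-x\rangle\ge 0\ \text{ for all }u\in C\}.$$

Minty's lemma gives $S_D\subseteq S$, and equality holds for pseudomonotone $F$ [1]. In general the inclusion may be strict: for $C=[-1,1]$ and $F(x)=x^2$ one has $S=\{-1,0\}$ and $S_D=\{-1\}$ [2]. The classical analysis of projection methods, as in [3, 4], shows that the iterates do not move away from any point of $S_D$ and that their cluster points lie in $S$. When $S\ne S_D$, these two facts are not enough to conclude that the whole sequence converges.

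Ye and He [2] obtained convergence for continuous $F$ with $S_D\neq\emptyset$ by projecting onto the intersection of $C$ with all the half-spaces generated so far. Other methods assuming a solvable dual problem appear in [5–7]. Ye [8] then showed that it is enough to project onto one stored half-space, the farthest from the current iterate. This is the infeasible projection algorithm (IPA). The main result of [8], Theorem 3.5 there, says that if $F$ is continuous on $\mathbb{R}^n$ and $S_D\ne\emptyset$, then every infinite sequence generated by IPA converges to a point of $S$.

The proof in [8] is the only proof of that theorem known to us. It bounds the normals of the half-spaces, estimates from below the distance from each iterate to its half-space, and deduces that the residual at the current step-size tends to zero. It then converts this residual into the residual at step-size one, using the monotonicity properties of Gafni and Bertsekas [9]. The finiteness of the line search is proved separately, in three cases. The analyses of the related algorithms in [2, 5] also rest on quantitative separation estimates.

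We show that these estimates can be omitted. Let $(\bar x,\bar\alpha)$ be a cluster point of the pairs formed by the iterates and their step-sizes. The point $\bar x$ lies in all the half-spaces, and is therefore the limit of the iterates. If $\bar\alpha>0$, then by continuity $\bar x$ lies in the half-space built at $\bar x$ itself, which is possible only for a solution. If $\bar\alpha=0$, then step-sizes tending to zero are rejected at points tending to $\bar x$, and this alone forces $\bar x\in S$. The latter fact, applied at a single point, also shows that the line search is finite.

The theorem is Ye's, and several ideas in the proof have earlier sources.

- The inclusion of $S_D$ in the half-spaces and the Fejér argument for their intersection are kept from [2, 8].
- Passing to the limit in the cuts is the classical argument for cutting-plane methods; see Kelley [10] and Eaves and Zangwill [11].
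- Distinguishing zero from positive limiting step-sizes, and examining the last rejected step-size, is standard for backtracking; see Tseng [12] and [5, 8]. A similar computation for an adaptive rule is in [13, Lemma 4.3].

Our contribution is to combine the cutting-plane argument with a rejection lemma that requires no prior information about the residual, so that the quantitative part of the analysis is no longer needed.

Section 2 recalls the facts about projections that we use. Section 3 states IPA and proves the convergence theorem. Sections 4 and 5, on which that proof does not depend, treat Lipschitz continuous mappings: first with a fixed step-size, then under a local error bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}(x,\Omega)$ for the distance from $x$ to a set $\Omega$, and $P_\Omega$ for the projection onto a nonempty closed convex set $\Omega$. The following textbook fact is the only result that we quote without proof.

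**Lemma 2.1** [14, Chapters 3 and 4] Let $\Omega\subseteq\mathbb{R}^n$ be nonempty, closed and convex. Then $P_\Omega$ is nonexpansive, and $y=P_\Omega(x)$ if and only if

$$y\in\Omega\quad\text{and}\quad\langle x-y,u-y\rangle\le 0\ \text{ for all }u\in\Omega. \tag{2}$$

Expanding $\|(x-y)-(u-y)\|^2$ and using (2), we get

$$\|P_\Omega(x)-u\|^2\le\|x-u\|^2-\|x-P_\Omega(x)\|^2\quad\text{for all }u\in\Omega. \tag{3}$$

For $x\in\mathbb{R}^n$ and $\alpha\ge0$, put

$$z(x,\alpha):=P_C(x-\alpha F(x)),\qquad r(x,\alpha):=x-z(x,\alpha).$$

Both mappings are jointly continuous on $\mathbb{R}^n\times[0,\infty)$. For $z=z(x,\alpha)$, inequality (2) reads

$$\alpha\langle F(x),z-u\rangle\le\langle x-z,z-u\rangle\quad\text{for all }u\in C. \tag{4}$$

The characterization (2) also gives, for each $\alpha>0$,

$$x\in S\iff x=z(x,\alpha). \tag{5}$$

## 3 The algorithm IPA and its convergence

Given $\sigma\in(0,1)$, we call a step-size $\alpha>0$ *accepted at* $x$ if

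$$\alpha\|F(x)-F(z(x,\alpha))\|\le\sigma\|x-z(x,\alpha)\|, \tag{6}$$

and *rejected at* $x$ otherwise. In this terminology, Algorithm 1 of [8] is as follows.

**Algorithm 1 (IPA)**

Step 0. Fix $0<\alpha_{\min}<\alpha_{\max}$, $\eta,\sigma\in(0,1)$, $tol\ge0$ and $x^0\in\mathbb{R}^n$. Put $k=0$.

Step 1. Take any $\alpha_k^0\in[\alpha_{\min},\alpha_{\max}]$. Let $\alpha_k$ be the first of $\alpha_k^0,\ \alpha_k^0\eta,\ \alpha_k^0\eta^2,\dots$ that is accepted at $x^k$.

Step 2. Put $z^k:=z(x^k,\alpha_k)$. Stop if $\|x^k-z^k\|\le tol$.

Step 3. Define $H_k:=\{v\in\mathbb{R}^n:h_k(v)\le0\}$, where

$$h_k(v):=\langle x^k-z^k-\alpha_k(F(x^k)-F(z^k)),\,v-z^k\rangle.$$

Let $\hat H_k$ be any one of $H_0,\dots,H_k$ at greatest distance from $x^k$, and put $x^{k+1}:=P_{\hat H_k}(x^k)$.

Step 4. Increase $k$ by one and return to Step 1.

*Remark 3.1* Each $H_k$ is closed and convex and contains $z^k$, so the projection in Step 3 exists. In [8] the tolerance is positive. We also allow $tol=0$, in which case the algorithm can stop only at a solution, by (5).

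The first lemma contains everything we need about the line search.

**Lemma 3.2** Suppose that $F$ is continuous on $\mathbb{R}^n$. If $y^j\to y$, $\beta_j\to0$, and each $\beta_j>0$ is rejected at $y^j$, then $y\in S$. Consequently, the line search in Step 1 always terminates.

*Proof* Put $w^j:=z(y^j,\beta_j)$ and $\delta_j:=\sigma^{-1}\|F(y^j)-F(w^j)\|$. Rejection means that

$$\|y^j-w^j\|<\beta_j\delta_j. \tag{7}$$

By continuity $w^j\to P_C(y)$, so $\{\delta_j\}$ is bounded, and (7) gives $w^j\to y$. Hence $y\in C$ and $\delta_j\to0$. For $u\in C$, (4) and (7) give

$$\langle F(y^j),w^j-u\rangle\le\beta_j^{-1}\|y^j-w^j\|\,\|w^j-u\|\le\delta_j\|w^j-u\|.$$

In the limit, $\langle F(y),y-u\rangle\le0$. Thus $y\in S$.

If every $\alpha_k^0\eta^j$ were rejected at $x^k$, taking $y^j\equiv x^k$ would give $x^k\in S$. But at a solution both sides of (6) vanish by (5), so no step-size is rejected there. □

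Next we check that the half-spaces have a common point when $S_D\ne\emptyset$.

**Lemma 3.3** Every $H_k$ generated by IPA contains $S_D$.

*Proof* For $p\in S_D$,

$$h_k(p)=\langle x^k-\alpha_kF(x^k)-z^k,\,p-z^k\rangle+\alpha_k\langle F(z^k),\,p-z^k\rangle.$$

The first term is nonpositive by (2), since $p\in C$. The second is nonpositive by the definition of $S_D$, since $z^k\in C$. □

We can now prove the main theorem.

**Theorem 3.4 [Global sequential convergence; Theorem 3.5 of [8]]** Suppose that $F$ is continuous on $\mathbb{R}^n$ and $S_D\ne\emptyset$. Then every infinite sequence $\{x^k\}$ generated by IPA converges to a solution of (1).

*Proof* The set $K:=\bigcap_{j\ge0}H_j$ is nonempty by Lemma 3.3. By Step 3,

$$d_k:=\|x^{k+1}-x^k\|=\max_{0\le j\le k}\operatorname{dist}(x^k,H_j),$$

and (3) gives

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-d_k^2\quad\text{for all }p\in K. \tag{8}$$

So $\{x^k\}$ is bounded and $d_k\to0$. Since $0<\alpha_k\le\alpha_{\max}$, there is an infinite index set $I$ along which $(x^k,\alpha_k)$ converges, say to $(\bar x,\bar\alpha)$. For each $j$ and all $k\ge j$ we have $\operatorname{dist}(x^k,H_j)\le d_k$, so $\bar x\in H_j$. Thus $\bar x\in K$. By (8), $\|x^k-\bar x\|$ is nonincreasing, and therefore the whole sequence converges to $\bar x$.

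If $\bar\alpha=0$, then $\alpha_k<\alpha_{\min}$ for all large $k\in I$, so $\alpha_k/\eta$ was rejected at $x^k$. Lemma 3.2 gives $\bar x\in S$.

If $\bar\alpha>0$, put $\bar z:=z(\bar x,\bar\alpha)$, the limit of $z^k$ along $I$. Pass to the limit along $I$, first in the inequality $h_k(\bar x)\le0$ and then in the test (6) satisfied by $(x^k,\alpha_k)$. With the Cauchy–Schwarz inequality, this gives

$$\|\bar x-\bar z\|^2\le\bar\alpha\langle F(\bar x)-F(\bar z),\bar x-\bar z\rangle\le\sigma\|\bar x-\bar z\|^2.$$

As $\sigma<1$, we have $\bar x=\bar z$, and $\bar x\in S$ by (5). □

The behaviour of the residual, an intermediate step in [8], now follows from the theorem.

**Corollary 3.5** Under the assumptions of Theorem 3.4, $\|x^k-z^k\|\to0$ along every infinite run of IPA. In particular, IPA stops after finitely many iterations when $tol>0$.

*Proof* Let $\bar x\in S$ be the limit of $\{x^k\}$. By (5), $z(\bar x,\alpha_k)=\bar x$ for every $k$. Since $P_C$ is nonexpansive,

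$$\|z^k-\bar x\|\le\|x^k-\bar x\|+\alpha_{\max}\|F(x^k)-F(\bar x)\|\to0.\qquad\square$$

*Remark 3.6* The following ingredients of the original proof have been removed; all numbers refer to [8].

- The monotonicity of $\|r(x,\alpha)\|$ and $\|r(x,\alpha)\|/\alpha$ in $\alpha$ (Lemma 2.5), and the comparison (6) derived from it.
- The error bound for sublevel sets of Lipschitz functions (Lemma 2.6).
- The lower bound on $h_k(x^k)$ (Lemma 3.3) and the uniform bound on the normals of the half-spaces (Theorem 3.4(a)).
- The comparison (22) between the accepted and the rejected trial points.
- The separate three-case analysis of the line search (Lemma 3.2).

## 4 IPA with a fixed step-size for Lipschitz continuous mappings

When a Lipschitz modulus $L>0$ of $F$ is available, the line search can be dropped. Following [8], let IPA$_L$ denote Algorithm 1 with Step 1 replaced by $\alpha_k:=\lambda$, for a fixed $\lambda\in(0,1/L)$.

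**Corollary 4.1 [Corollary 4.2 of [8]]** Suppose that $F$ is $L$-Lipschitz continuous on $\mathbb{R}^n$ and $S_D\ne\emptyset$. Then every infinite sequence generated by IPA$_L$ converges to a solution of (1).

*Proof* With $\sigma:=\lambda L$, the step-size $\lambda$ is accepted at every point. So IPA$_L$ is the instance of IPA with $\alpha_k^0=\alpha_{\min}=\lambda$, and Theorem 3.4 applies. □

## 5 The rate of convergence

For completeness we also derive the rate obtained in [8]. It relies on the following local error bound: there are $c_1,c_2>0$ such that

$$\operatorname{dist}(x,S_D)\le c_1\|r(x,1)\|\quad\text{whenever }\|r(x,1)\|\le c_2. \tag{9}$$

Since (9) involves the step-size one, we now need to compare residuals. The next lemma is a known consequence of [9], and we include its proof.

**Lemma 5.1** For $x\in\mathbb{R}^n$ and $\alpha>0$, the number $\|r(x,\alpha)\|$ lies between $\|r(x,1)\|$ and $\alpha\|r(x,1)\|$.

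*Proof* Put $a:=r(x,\alpha)$ and $b:=r(x,1)$. Apply (4) with step-size $\alpha$ and $u=z(x,1)$, and then with step-size $1$ and $u=z(x,\alpha)$:

$$\alpha\langle F(x),b-a\rangle\le\langle a,b-a\rangle,\qquad\langle F(x),a-b\rangle\le\langle b,a-b\rangle.$$

Adding $\alpha$ times the second inequality to the first, and using the Cauchy–Schwarz inequality, we obtain

$$0\le\langle a-\alpha b,b-a\rangle\le-(\|a\|-\|b\|)(\|a\|-\alpha\|b\|).\qquad\square$$

The proof of the rate follows the outline of [8]. Part (a) is shortened by an elementary angle estimate, of the kind used for relative-error proximal methods [15].

**Theorem 5.2 [Theorem 5.1 of [8]]** Suppose that $F$ is $L$-Lipschitz continuous on $\mathbb{R}^n$ and $S_D\ne\emptyset$, and let $\{x^k\}$ be an infinite sequence generated by IPA. Put

$$t_1:=\sqrt{1-\sigma^2}\,\min\{1,\alpha_{\min},\eta\sigma/L\},\qquad t_2:=\max\{1,\alpha_{\max}\}.$$

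(a) For all $k$,

$$t_1\|r(x^k,1)\|\le\operatorname{dist}(x^k,H_k)\le t_2\|r(x^k,1)\|.$$

(b) If (9) also holds, then there is $\tilde c\in[0,1)$ such that, for all large $k$,

$$\operatorname{dist}(x^{k+1},S_D)\le\tilde c\,\operatorname{dist}(x^k,S_D).$$

*Proof* (a) Write $a:=x^k-z^k\ne0$ and $g:=a-\alpha_k(F(x^k)-F(z^k))$. By (6), $\|g-a\|\le\sigma\|a\|$. Hence $g\ne0$ and

$$2\langle g,a\rangle\ge\|g\|^2+(1-\sigma^2)\|a\|^2\ge2\sqrt{1-\sigma^2}\,\|g\|\,\|a\|.$$

Every $v\in H_k$ satisfies $\|g\|\,\|x^k-v\|\ge\langle g,x^k-v\rangle\ge\langle g,a\rangle$, and $z^k\in H_k$. Therefore

$$\sqrt{1-\sigma^2}\,\|r(x^k,\alpha_k)\|\le\operatorname{dist}(x^k,H_k)\le\|r(x^k,\alpha_k)\|.$$

All step-sizes in $(0,\sigma/L]$ are accepted, so $\min\{\alpha_{\min},\eta\sigma/L\}\le\alpha_k\le\alpha_{\max}$. Lemma 5.1 now gives (a).

(b) By Theorem 3.4 and (5), $r(x^k,1)\to0$, so (9) applies at $x^k$ for all large $k$. For these $k$, part (a) gives

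$$d_k\ge\operatorname{dist}(x^k,H_k)\ge(t_1/c_1)\operatorname{dist}(x^k,S_D).$$

Taking the infimum over $p\in S_D\subseteq K$ in (8), we get

$$\operatorname{dist}^2(x^{k+1},S_D)\le(1-t_1^2/c_1^2)\operatorname{dist}^2(x^k,S_D).$$

Thus (b) holds with $\tilde c:=\sqrt{\max\{0,\,1-t_1^2/c_1^2\}}$. □
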